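\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}[theorem]{Example}

\def\R{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cS{\mathcal{S}}
\def\tF{\widetilde{F}}
\def\htop{h_{\mathrm{top}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Minimax regression on manifold-valued data and the geodesic flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the minimax integrated squared risk for a regression function with $m$ Euclidean predictors and values in a closed Riemannian manifold. The covariant second derivative is bounded by a constant, the first derivative is bounded by a number $V$ that may grow with the sample size $n$, and the conditional distributions are uniformly nonfocal. In the Euclidean theory the rate is $n^{-4/(m+4)}$ and $V$ plays no role. We show that on a manifold the rate depends on the long-time behavior of geodesics. On compact symmetric spaces, which include spheres, planar shape spaces and Grassmannians, the Euclidean rate is minimax for all $V\le e^{cn}$, and uniform consistency is impossible for $V\ge e^{Cn}$. For $m=1$ we prove three further results. On a triaxial ellipsoid, and on the rotation group with the metric of an asymmetric rigid body, the rate is $V/(n\log n)$ for $n^{1/5+\delta}\le V\le n^{1-\delta}$, and no closed manifold has a slower rate in this range. Under negative curvature the rate is $n^{-4/5}+e^{-\Theta(n/V)}$. On any closed manifold, every fixed accuracy can be reached with $o(V)$ observations if and only if the geodesic flow has zero topological entropy.

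\textbf{Keywords}: Convergence rate; Extrinsic regression; Geodesic flow; Minimax risk; Symmetric space; Topological entropy.
\end{abstract}

\maketitle

\section{Introduction}

Directions, rotations, shapes and subspaces are points of compact manifolds, and they are often recorded together with time or other covariates. Two notions of location are in common use for such data (Bhattacharya and Patrangenaru, 2003). The intrinsic mean is based on geodesic distance, and the extrinsic mean on the distance inherited from an embedding in a Euclidean space.

Both notions lead to regression methods. Intrinsic methods include kernel regression (Davis et al., 2007), local polynomial regression (Yuan et al., 2012) and geodesic regression (Fletcher, 2013). Lin, St.~Thomas, Zhu and Dunson (2017) introduced the extrinsic method, which smooths the embedded responses and projects the result onto the manifold. They obtained a mean integrated squared error of order $n^{-4/(m+4)}$. They noted that this is the optimal order for Euclidean regression functions with a bounded second derivative (see Stone, 1982), and left open whether it is minimax for manifold-valued responses.

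Later work has found Euclidean rates in considerable generality. Petersen and M\"uller (2019) and Sch\"otz (2022) obtain such rates in classes of metric spaces, and Im and Kurisu (2026) study minimax optimality of robust local Fr\'echet regression. Chang and Hu (2026) prove matching upper and lower bounds for mean curves in a coordinate H\"older ball, and show that curvature can change the constant in the risk. One might conclude that the response manifold never affects the exponent.

A H\"older ball in coordinates, however, also bounds the first derivative. In a Euclidean space this is harmless, since adding an affine function changes neither the second derivative nor the error of a local linear fit. On a manifold it excludes natural problems. A rapidly spinning body under a small torque traces a curve in the rotation group whose covariant acceleration is small and whose speed is large.

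We therefore fix a bound on the covariant second derivative, and study the minimax risk $R_n(V)$ as a function of both $n$ and a bound $V$ on the first derivative. The noise is only assumed to be uniformly nonfocal. For fixed $V$ the Euclidean rate is minimax, by standard arguments. For $V=\infty$ no estimator is uniformly consistent. Between these extremes the answer depends on the geodesic flow. With one predictor and any fixed $\delta>0$, the main rates are as follows.

\begin{center}
\begin{tabular}{lll}
\hline
Response manifold & Order of $R_n(V)$ & Range of $V$\\
\hline
compact symmetric space & $n^{-4/5}$ & $V\le e^{cn}$\\
closed, negatively curved & $n^{-4/5}+e^{-\Theta(n/V)}$ & all $V$\\
triaxial ellipsoid, asymmetric rigid body & $V/(n\log n)$ & $n^{1/5+\delta}\le V\le n^{1-\delta}$\\
any closed manifold & at most $V/(n\log n)$ & $n^{1/5+\delta}\le V\le n^{1-\delta}$\\
any closed manifold & $n^{-4/5}$ & $V\le n^{1/5}$\\
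\hline
\end{tabular}
\end{center}

The first line holds for any number of predictors, with the rate $n^{-4/(m+4)}$. The first and third lines show that an arbitrarily small linear deformation of the round sphere changes the minimax exponent. For an arbitrary closed manifold and one predictor, we prove that a vanishing number of observations per unit of arc length suffices exactly when the geodesic flow has zero topological entropy. We also identify that entropy as the exact constant in a minimax prediction problem.

Several ideas come from the statistics of dynamical systems. Lalley (1999) used homoclinic pairs to show that an orbit of a hyperbolic map cannot in general be recovered under Gaussian noise. McGoff and Nobel (2020) relate consistency of fitted dynamical models to zero entropy. Misiurewicz (1986) and Barge and Swanson (1990) showed that pseudo-orbits and orbits have the same entropy. These works do not give regression rates. Entropy alone does not determine the rates either, since the round sphere and the ellipsoid both have zero entropy. To our knowledge the dependence of the minimax risk on $V$ has not been studied before.

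Section \ref{sec-model} sets up the model and the estimators. Section \ref{sec-ex} introduces two geometric conditions and verifies them in examples. Section \ref{sec-th} states the minimax results, and Section \ref{sec-con} concludes. The proofs are in the Appendix.

\section{Extrinsic regression with a bounded second derivative}
\label{sec-model}

Let $M$ be a smooth, connected, closed Riemannian manifold of dimension $d\ge1$, with geodesic distance $\rho$. Let $J:M\to\R^D$ be a smooth embedding. We identify $M$ with $J(M)$ and write $\mathcal P$ for the nearest point projection onto it. The distances $\rho(p,q)$ and $|p-q|$ are equivalent. The metric need not be the one induced by $J$, although it is in Examples \ref{ex-sym}--\ref{ex-ell}.

Fix $L>0$. For $V\ge2$ define
\begin{equation}
\cF(V)=\big\{F\in C^2([0,1]^m;M):\ |dF|\le V,\ |\nabla dF|\le L\big\},
\end{equation}
where $\nabla dF$ is the covariant second derivative and the norms are operator norms. For $m=1$ these are bounds on the speed $|F'|$ and on the covariant acceleration $|D_tF'|$. The latter is the usual measure of roughness for splines on manifolds (Noakes et al., 1989).

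We observe i.i.d.\ pairs $(X_i,Y_i)\in[0,1]^m\times M$, $i=1,\dots,n$. The density $f_X$ of $X$ is fixed, and is bounded above and away from zero. Fix $\kappa\in(0,1)$. Let $\mathcal M(V)$ be the set of joint laws for which some $F\in\cF(V)$ satisfies
\begin{equation}
\label{eq-margin}
E\big(|q-Y|^2-|F(x)-Y|^2\mid X=x\big)\ge\kappa\,|q-F(x)|^2\qquad\text{for all }q\in M\text{ and all }x.
\end{equation}
Then $F(x)=\mathcal P(\mu(x))$ with $\mu(x)=E(Y\mid X=x)$, so $F$ is the extrinsic regression function. Inequality \eqref{eq-margin} is what we mean by \emph{uniformly nonfocal}. On the unit sphere it amounts to $|\mu(x)|\ge\kappa$. No smoothness of $\mu$ is assumed. The minimax risk is
\begin{equation}
R_n(V)=\inf_{\widehat F}\ \sup_{\mathcal M(V)}E\int\rho^2\big(\widehat F(x),F(x)\big)\,dx .
\end{equation}

Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and the constants implied by $\asymp$, may depend on all the fixed objects but not on $n$ or $V$.

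All upper bounds use one type of estimator. Given a cube $I\subset[0,1]^m$ and a finite set $\cS$ of measurable maps $I\to M$, the \emph{extrinsic least squares estimate} on $I$ is
\begin{equation}
\label{eq-ls}
\widehat F=\argmin_{\tF\in\cS}\sum_{X_i\in I}|\tF(X_i)-Y_i|^2 .
\end{equation}

\begin{remark}
Minimizing \eqref{eq-ls} over all constant maps gives the estimate of Lin et al.\ (2017) with a box kernel. Our sets $\cS$ consist of geodesics or of members of $\cF(V)$, which may wind around $M$ many times within $I$. These sets depend on $V$ and $L$.
\end{remark}

\begin{remark}
\label{re-noise}
The lower bounds hold even when the noise is known. They use a family $\{P_q:q\in M\}$ of laws on $M$ such that $P_{F(x)}$, taken as the conditional law, satisfies \eqref{eq-margin}, and
\begin{equation}
\label{eq-noise}
c\,\rho^2(p,q)\le H^2(P_p,P_q)\le\KL(P_p\,\|\,P_q)\le C\rho^2(p,q).
\end{equation}
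Here $H$ is the Hellinger distance. We write $P_F^n$ for the law of the sample when $Y\mid X=x\sim P_{F(x)}$.

Such a family always exists. If $r_M$ is the reach of $M$ and $\nu$ is normal to $M$ at $p$, then (Federer, 1959)
\begin{equation}
\label{eq-reach}
2|\langle\nu,q-p\rangle|\le|\nu|\,|q-p|^2/r_M\qquad(q\in M).
\end{equation}
Hence \eqref{eq-margin} holds whenever $\mu(x)$ is within $(1-\kappa)r_M$ of $M$ and projects to $F(x)$. Let $\mu_t(z)\in\R^D$ be the mean of the heat kernel started at $z$. As $t\to0$, $\mu_t\to J$ in $C^1$. Thus for small $t$ the map $\psi=\mathcal P\circ\mu_t$ is a diffeomorphism, and we let $P_q$ be the heat kernel started at $\psi^{-1}(q)$. The upper bound in \eqref{eq-noise} holds because the kernel is smooth and positive. The lower bound holds because $\mu_t$ is an embedding and the difference of two means is at most $CH$.
\end{remark}

\section{Examples and applications}
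\label{sec-ex}

Let $\varphi_t$ be the geodesic flow on $TM$, and let $\dist$ be the Sasaki distance on $TM$. Let $\zeta_0,\zeta_1$ be closed geodesics of unit speed. A unit speed geodesic $\sigma$ \emph{connects $\zeta_0$ to $\zeta_1$} if there are $\beta>0$ and $b_0,b_1\in\R$ such that
\[
\dist\big(\sigma'(t),\zeta_0'(t+b_0)\big)\le Ce^{\beta t}\ \ (t\le0),\qquad
\dist\big(\sigma'(t),\zeta_1'(t+b_1)\big)\le Ce^{-\beta t}\ \ (t\ge0).
\]

\textbf{Condition A.} There are Killing fields $\xi_1,\dots,\xi_k$ and constants $b_{ij}$ such that $v=\sum_{i,j}b_{ij}\langle v,\xi_j(q)\rangle\,\xi_i(q)$ for all $q\in M$ and $v\in T_qM$.

\textbf{Condition B.} There are closed geodesics $\zeta_0,\zeta_1$, a geodesic $\sigma$ connecting $\zeta_0$ to $\zeta_1$, and a geodesic $\bar\sigma$ connecting $\zeta_1$ to $\zeta_0$. Moreover, $\sigma=\sigma_0$ belongs to a smooth family of unit speed geodesics $\sigma_s$, $|s|\le s_0$, such that $\partial_s\sigma_s|_{s=0}\not\equiv0$ and
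\begin{equation}
\label{eq-slide}
\dist\big(\sigma_s'(t),\sigma'(t)\big)\le C|s|e^{-\beta|t|}\qquad(t\in\R).
\end{equation}

Under Condition A the velocity is determined by the position and by momenta, and a small force changes the momenta slowly. Under Condition B each passage from $\zeta_0$ to $\zeta_1$ carries a free real parameter, which an extremely small force can reset.

\begin{example}
\label{ex-sym}
Consider the sphere with the inclusion map, the planar shape space with the Veronese--Whitney embedding, and the Grassmannian embedded by projection matrices. With the induced metrics, all three are compact symmetric spaces.

The remaining example of Lin et al.\ (2017) is the Stiefel manifold $\{Y\in\R^{p\times k}:Y^TY=I\}$, $k<p$, with the inclusion map. For a tangent vector $v$ at $Y$ the matrix $Y^Tv$ is skew, so
\[
v=(vY^T-Yv^T)Y-Y(Y^Tv).
\]
The entries of the two matrices in parentheses are inner products of $v$ with Killing fields of the left action of $SO(p)$ and the right action of $SO(k)$. Hence Condition A holds.
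\end{example}

\begin{example}
\label{ex-body}
Let $M=SO(3)$ and $J(Q)=QA$, where $A=\diag(a_1,a_2,a_3)$ and $a_i>0$. Every such embedding is equivariant. Write $Q'=Q\hat\omega$, where $\hat\omega u=\omega\times u$. The induced metric is $\sum_iI_i\omega_i^2$ with $I_i=\sum_{j\ne i}a_j^2$. Its geodesics are the free motions of a rigid body with inertia $\mathbb I=\diag(I_1,I_2,I_3)$, and a bound on the covariant acceleration is a bound on the torque. The components of the angular momentum $p=Q\mathbb I\omega$ are the inner products of $Q'$ with the Killing fields $\hat e_jQ$.

Suppose that two of the $a_i$ coincide, say $I_1=I_2$. Then $Q\hat e_3$ is also a Killing field, and its inner product with $Q'$ is $I_3\omega_3$. Condition A follows from
\[
Q\hat\omega=I_1^{-1}\hat p\,Q+(1-I_3/I_1)\,\omega_3\,Q\hat e_3 .
\]

Suppose instead that $I_1<I_2<I_3$. Along a geodesic $p$ is constant and $\Pi=Q^Tp$ solves Euler's equations. Fix $p$ with $|p|^2=I_2$. On the sphere $|\Pi|^2=I_2$ the points $\pm\sqrt{I_2}\,e_2$ are hyperbolic saddles, joined in both directions by separatrices (Arnold, 1989, Section 29). A geodesic $\sigma$ with momentum $p$ lying over a separatrix has unit speed. Put $\xi=\hat p/I_2$ and $U(t)=e^{-t\xi}\sigma(t)$. Since
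\[
Q\omega-p/I_2=Q(\mathbb I^{-1}-I_2^{-1})\Pi ,
\]
the curve $U$ is not constant, and $U'$ and $U''$ are $O(e^{-\beta|t|})$. Therefore $\sigma$ connects one of the two circles $\{Q:Q^Tp=\pm\sqrt{I_2}\,e_2\}$ to the other. These circles are closed geodesics, traversed by $e^{t\xi}$. A separatrix in the opposite direction gives $\bar\sigma$. The geodesics
\[
\sigma_s(t)=e^{s\xi}\sigma(t-s)=e^{t\xi}U(t-s)
\]
satisfy \eqref{eq-slide}. Hence Condition B holds.
\end{example}

\begin{example}
\label{ex-ell}
Let $M=S^2$ and $J(y)=Ay$, with $A$ as above and $a_1<a_2<a_3$. The four umbilics of this ellipsoid lie on the ellipse $y_2=0$. We use the following classical facts (Klingenberg, 1995, Section 3.5). All unit speed geodesics leaving an umbilic return to it at a common time. The resulting map of the circle of directions has exactly two fixed points, the two directions of the ellipse. Both are hyperbolic, one attracting and one repelling.

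Let $\sigma_s$ leave the umbilic at angle $\theta+s$, where $\theta$ is not a fixed direction. The direction at the $k$th return converges exponentially as $k\to\pm\infty$, and its derivative in $s$ decays exponentially. Since the return times do not depend on $s$, \eqref{eq-slide} holds, and $\sigma_0$ connects the ellipse with one orientation to the ellipse with the other. The reflection $y_1\mapsto-y_1$ gives $\bar\sigma$. Hence Condition B holds.

Condition B passes from a closed totally geodesic submanifold to the ambient manifold. It therefore holds on ellipsoids of any dimension with at least three distinct axes.
\end{example}

\section{Minimax properties of the extrinsic regression model}
\label{sec-th}

Theorem \ref{th-all} gives the bounds that hold on every manifold.

\begin{theorem}
\label{th-all}
Let $M$ be any closed manifold as in Section \ref{sec-model}.

(a) For every $m$ we have $R_n(V)\ge cn^{-4/(m+4)}$. For fixed $V$ we have $R_n(V)\le C_Vn^{-4/(m+4)}$. If $V\ge e^{Cn}$, then $R_n(V)\ge c$.

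(b) If $m=1$, then for all $n$ and $V$
\begin{equation}
\label{eq-univ}
R_n(V)\le C\Big(n^{-4/5}+\frac{V}{nT_*}\Big),\qquad T_*=\log\Big(e+\min\Big\{\frac{V}{n^{1/5}},\frac nV\Big\}\Big).
\end{equation}
\end{theorem}

The estimator in (b) fits one geodesic on each window. The factor $T_*$ is gained by using windows of arc length of order $T_*$, which can be much longer than the injectivity radius. Theorem \ref{th-sym} shows that symmetry permits far more.

\begin{theorem}
\label{th-sym}
(a) If $M$ is a compact symmetric space, then for every $m$
\[
R_n(V)\asymp n^{-4/(m+4)}\qquad\text{uniformly for }2\le V\le e^{cn}.
\]

(b) If $M$ satisfies Condition A and $m=1$, then $R_n(V)\le C(n^{-4/5}+n^{-1}\log V)$ for all $n$ and $V$.
\end{theorem}

By Theorem \ref{th-all}(a), the range in part (a) is the largest possible up to the value of $c$. Theorem \ref{th-worst} describes the opposite extreme.

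\begin{theorem}
\label{th-worst}
Suppose that $M$ satisfies Condition B. For every $m$ and $2\le V\le n$ we have $R_n(V)\ge cV/(n\log V)$. If $m=1$ and $\delta>0$ is fixed, then
\[
R_n(V)\asymp\frac{V}{n\log n}\qquad\text{uniformly for }n^{1/5+\delta}\le V\le n^{1-\delta}.
\]
\end{theorem}

Combining these theorems with Section \ref{sec-ex} gives the following dichotomy.

\begin{corollary}
\label{coro}
Let $m=1$ and $V=n^\alpha$ with $1/5<\alpha<1$. Give $SO(3)$ the metric induced by the equivariant embedding $J(Q)=QA$ of Example \ref{ex-body}. As $n\to\infty$,
\[
R_n(V)\asymp
\begin{cases}
n^{-4/5}&\text{if two of }a_1,a_2,a_3\text{ coincide},\\
n^{\alpha-1}/\log n&\text{otherwise}.
\end{cases}
\]
The round sphere $S^2$ has the first rate, and every triaxial ellipsoid has the second.
\end{corollary}

\begin{remark}
The embedding enters Corollary \ref{coro} through the induced metric, which decides which curves have small acceleration. For fixed $V$, a change of metric only changes the constants $V$ and $L$, so this effect is invisible in the usual asymptotics.
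\end{remark}

Theorem \ref{th-neg} shows that instability of geodesics does not by itself slow the rate. Under negative curvature all geodesics are unstable, yet the Euclidean rate persists up to speeds of order $n/\log n$.

\begin{theorem}
\label{th-neg}
Let $m=1$. If $d\ge2$ and $M$ has negative sectional curvature, then for all $n$ and $V$
\[
c\big(n^{-4/5}+e^{-Cn/V}\big)\le R_n(V)\le C\big(n^{-4/5}+e^{-cn/V}\big).
\]
The upper bound holds whenever the sectional curvature is nonpositive.
\end{theorem}

We return to arbitrary manifolds. Let $\htop$ be the topological entropy of the geodesic flow on the unit tangent bundle (Paternain, 1999). Let $n(V,\epsilon)=\min\{n:R_n(V)\le\epsilon\}$. For a noise family satisfying \eqref{eq-noise}, put
\[
\mathcal C_n(V)=\inf_{\mathbb Q}\sup_{F\in\cF(V)}\KL(P_F^n\,\|\,\mathbb Q).
\]
By the chain rule, this is the minimax cumulative Kullback--Leibler risk of predicting each observation from the earlier ones.

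\begin{theorem}
\label{th-ent}
Let $M$ be any closed manifold and let $m=1$.

(a) If $\htop=0$, then $n(V,\epsilon)=o(V)$ as $V\to\infty$ for every $\epsilon>0$. If $\htop>0$, then $n(V,\epsilon)\asymp V$ for every sufficiently small fixed $\epsilon$.

(b) For every noise family satisfying \eqref{eq-noise},
\[
\lim_{\lambda\to\infty}\liminf_{V\to\infty}\frac{\mathcal C_{\lceil\lambda V\rceil}(V)}{V}
=\lim_{\lambda\to\infty}\limsup_{V\to\infty}\frac{\mathcal C_{\lceil\lambda V\rceil}(V)}{V}=\htop .
\]
\end{theorem}

\begin{remark}
If the fundamental group has exponential growth, then $\htop>0$ for every metric (Dinaburg, 1971). In that case topology alone forces a sample size proportional to $V$. On any closed manifold with $d\ge2$, a $C^2$-open and dense set of smooth metrics has $\htop>0$ (Contreras, 2010). By contrast, on a compact symmetric space $n(V,\epsilon)\asymp\log V$ for small fixed $\epsilon$.
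\end{remark}

Finally, Theorem \ref{th-lin} shows that linear smoothing followed by projection cannot attain Theorem \ref{th-sym}. It covers extrinsic kernel and local polynomial estimates of every order, provided the bandwidths do not depend on the responses.

\begin{theorem}
\label{th-lin}
Let $M$ be the unit sphere $S^d$, $d\ge2$. Let $\widehat F(x)=\mathcal P\big(\sum_iw_i(x)Y_i\big)$, where the real weights depend only on $x$ and $X_1,\dots,X_n$ and are not all zero. If $n\ge2$ and $V\le n/\log n$, then the maximal risk of $\widehat F$ over $\mathcal M(V)$ is at least $cV/n$.
\end{theorem}

\section{Conclusion}
\label{sec-con}

For regression functions with a bounded covariant second derivative, the Euclidean rate is minimax on every closed manifold when the first derivative is bounded by a constant. When that bound grows, the rate depends on the geodesic flow. We have determined it on compact symmetric spaces and, for one predictor, under negative curvature and in the worst case over all closed manifolds, in the ranges stated above.

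We do not have a formula for the rate on each individual manifold. Under Condition B the two bounds can differ by a logarithmic factor when $V=n^{1/5+o(1)}$ or $V=n^{1-o(1)}$. For $m\ge2$ and growing $V$, our upper bounds cover only symmetric spaces. The estimators search over large finite sets, and finding adaptive and computationally efficient versions is left for future work.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{equation}{0}
\setcounter{theorem}{0}

For a cube $I$ write $\|F-\tF\|_I^2=|I|^{-1}\int_I|F-\tF|^2$, and omit $I$ when it is the unit cube. Uniform distances between maps are measured with $\rho$. Let $\mathbb B=\{v\in TM:|v|\le1\}$. If a curve has $|\gamma'|\le1$ and $|D_t\gamma'|\le\eta$, then $\gamma'$ solves the equation of the geodesic flow on the compact set $\mathbb B$ up to an error $\eta$. By Gronwall's inequality there is a constant $\Lambda\ge1$ such that
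\begin{equation}
\label{eq-gron}
\dist\big(\gamma'(t),\varphi_t\gamma'(0)\big)\le C\eta e^{\Lambda t}\qquad(t\ge0).
\end{equation}

We begin with three lemmas. The first is a version of the local entropy bound of Le Cam (1973) and Birg\'e (1983).

\begin{lemma}
\label{le-ls}
There is $c_0>0$ with the following property. Assume \eqref{eq-margin}, put $N=n|I|$, and let $N\epsilon^2\ge1$. Suppose that some $F_*\in\cS$ has $\|F_*-F\|_I\le\epsilon$, and that
\[
\#\{\tF\in\cS:\|\tF-F\|_I\le r\}\le e^{c_0Nr^2}\qquad\text{for all }r\ge\epsilon .
\]
Then the estimate \eqref{eq-ls} satisfies $E\|\widehat F-F\|_I^2\le C\epsilon^2$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq-margin} equals $|q-F(x)|^2-2\langle\mu(x)-F(x),q-F(x)\rangle$. Since $\mu(x)-F(x)$ is normal to $M$, \eqref{eq-reach} bounds this by $C|q-F(x)|^2$. Let $r=\|\tF-F\|_I\ge C_1\epsilon$ with $C_1$ large, and put
\[
W_i=1_{\{X_i\in I\}}\big(|\tF(X_i)-Y_i|^2-|F_*(X_i)-Y_i|^2\big).
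\]
Then $|W_i|\le C$, $\sum_iEW_i\ge cNr^2$ and $\sum_iEW_i^2\le CNr^2$. Bernstein's inequality gives
\[
P(\widehat F=\tF)\le P\Big(\sum_iW_i\le0\Big)\le e^{-c_1Nr^2}.
\]
Take $c_0=c_1/8$. For $r\ge C_1\epsilon$, a union bound gives $P(r<\|\widehat F-F\|_I\le2r)\le e^{-c_1Nr^2/2}$. Now sum over $r=2^jC_1\epsilon$, $j\ge0$.
\end{proof}

In particular, if every member of $\cF(V)$ is within $\epsilon_0$ of $\cS$, then
\begin{equation}
\label{eq-glob}
R_n(V)\le C\big(\epsilon_0^2+(1+\log|\cS|)/n\big).
\end{equation}

\begin{lemma}
\label{le-fano}
Suppose that $\cF(V)$ contains $K\ge2$ maps whose mutual distances in $\|\cdot\|$ lie between $r$ and $r'$. If $nr'^2\le c\log K$, then $R_n(V)\ge cr^2$.
\end{lemma}

\begin{proof}
By \eqref{eq-noise}, $\KL(P^n_F\|P^n_{\tF})\le Cn\|F-\tF\|^2$. The claim is then the usual testing bound (Tsybakov, 2009, Theorems 2.2 and 2.5).
\end{proof}

The third lemma is a Hamming ball count of the kind used by Katok (1980).

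\begin{lemma}
\label{le-class}
Let $m=1$, $0<\delta\le1$, $r>0$ and $F\in\cF(V)$. The set $\{\tF\in\cF(V):\|\tF-F\|\le r\}$ can be split into at most $\exp\big(C_\delta Vr^2\log(e+1/r)\big)$ classes of uniform diameter at most $\delta$.
\end{lemma}

\begin{proof}
Take the nodes $j/K$, $0\le j\le K$, where $K=\lceil16V/\delta\rceil$. Call a node bad for $\tF$ if $\rho(\tF,F)>\delta/4$ there. Within $1/(2K)$ of a bad node the distance exceeds $\delta/8$. So the proportion of bad nodes is at most $\theta=\min(1,C_\delta r^2)$.

Fix a $\delta/4$-net of $M$. Record the bad nodes and, at each of them, a net point within $\delta/4$ of $\tF$. Two maps with the same record are within $\delta/2$ at all nodes, hence within $\delta$ everywhere. The number of records is at most $(C_\delta/\theta)^{\theta(K+1)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-all}]
(a) Let $\zeta$ be a closed geodesic of unit speed and period $\ell$, which exists by the Lyusternik--Fet theorem. For a real function $u$, the map $F=\zeta\circ u$ has $|dF|=|du|$ and $|\nabla dF|=|\nabla du|$. Split the cube into cells of side $h\asymp n^{-1/(m+4)}$. Let $u$ have, in each cell, either a smooth bump of height $ch^2$ or no bump. The Varshamov--Gilbert lemma and Lemma \ref{le-fano} give $R_n(V)\ge ch^4$.

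For fixed $V$, the maps $J\circ F$ lie in a bounded subset of $C^2$. Its uniform $\epsilon_0$-entropy is at most $C_V\epsilon_0^{-m/2}$ (Kolmogorov and Tikhomirov, 1961). The upper bound follows from \eqref{eq-glob}.

For the last claim put $F_k(x)=\zeta(k\ell x^1)$, $1\le k\le V/\ell$. Let $b\ne0$ be the Fourier coefficient of $t\mapsto\zeta(\ell t)\in\R^D$ at some frequency $j\ge1$. If $\|F_k-F_{k'}\|\le|b|/2$, then the coefficient of $F_{k'}$ at frequency $jk$ has norm at least $|b|/2$. For given $k'$, Bessel's inequality allows at most $C$ such $k$. So at least $cV$ of the maps are $|b|/2$-separated, and Lemma \ref{le-fano} applies when $\log V\ge Cn$.

(b) We may assume $V\le n$. Split $[0,1]$ into intervals $I$ of length $h$, and put $N=nh$ and $T=\max(1,Vh)$. After rescaling $I$ to $[0,T]$, the curve $F$ has speed at most $1$ and acceleration at most $\eta=L(h/T)^2$.

For $v\in TM$ let $\Phi(v)$ be the geodesic on $[0,T]$ with initial velocity $v$. We view it as an element of $L^2([0,T];\R^D)$ with the normalized norm. Fix finitely many relatively compact convex charts covering $\mathbb B$, and put $\Gamma=e^{\Lambda T}$. After enlarging $\Lambda$, we have in these charts
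\[
\|D\Phi\|\le\Gamma,\qquad\|D^2\Phi\|\le\Gamma,\qquad\|D\Phi(v)u\|\ge|u|/\Gamma,
\]
and $\|\Phi(v)-\Phi(w)\|\ge\dist(v,w)/\Gamma$ on $\mathbb B$. The upper bounds come from Gronwall's inequality. For the lower bounds, restrict the geodesics to $[0,1]$. This gives a fixed injective immersion, since a nonzero Jacobi field cannot vanish on an interval, and the normalization costs only a factor $T^{1/2}$.

Let $\epsilon_0=N^{-1/2}$, and let $\cS$ be a maximal $\epsilon_0$-separated subset of $\Phi(\mathbb B)$. We claim that if $\Gamma\le CN^{1/12}$, then any ball of radius $r$ contains at most $C(1+r/\epsilon_0)^{5d}$ points of $\cS$.

Suppose first that $r\le c\Gamma^{-3}$. The initial velocities of these points then lie within $2c\Gamma^{-2}$ of one of them, $v_0$. For $c$ small, any two of them satisfy
\[
\|\Phi(v)-\Phi(w)-D\Phi(v_0)(v-w)\|\le\tfrac12\|D\Phi(v_0)(v-w)\| .
\]
A volume count in the $2d$-dimensional range of $D\Phi(v_0)$ bounds their number by $(1+12r/\epsilon_0)^{2d}$. If instead $r>c\Gamma^{-3}$, then $r/\epsilon_0\ge cN^{1/4}$, whereas $|\cS|\le C(1+\Gamma/\epsilon_0)^{2d}\le CN^{7d/6}$. This proves the claim.

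By \eqref{eq-gron}, $F$ is within $\epsilon_0+C\eta\Gamma$ of $\cS$. Lemma \ref{le-ls}, with $\epsilon$ a large multiple of this number, gives
\begin{equation}
\label{eq-block}
E\|\widehat F-F\|_I^2\le C(N^{-1}+\eta^2\Gamma^2)\qquad\text{if }\Gamma\le CN^{1/12}.
\end{equation}
The risk on $[0,1]$ is the average of these risks over the intervals.

If $T_*\le24\Lambda$, take $1/h=\lceil\max(n^{1/5},V)\rceil$. Then $T=1$ and \eqref{eq-block} is at most $C(n^{-4/5}+V/n)$, which proves \eqref{eq-univ} in this case. Otherwise choose $h$, with $1/h$ an integer, so that $T=Vh$ lies between $T_*/(24\Lambda)$ and $T_*/(12\Lambda)$. Then $\Gamma^{12}\le2\min(Vn^{-1/5},n/V)$ and $N=nT/V$. Hence $\Gamma\le CN^{1/12}$, and
\[
N\eta^2\Gamma^2=L^2T\Gamma^2(Vn^{-1/5})^{-5}\le C .
\]
So \eqref{eq-block} is at most $C/N\le CV/(nT_*)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-sym}]
(a) We describe $F$ in a parallel frame, in the spirit of the unrolling method of Jupp and Kent (1987). Standard facts on symmetric spaces are in Helgason (1978).

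\emph{Step 1: frames.} Write $M=G/G_o$, where $G$ is the identity component of the isometry group and $o\in M$. Let $\mathfrak g=\mathfrak g_o\oplus\mathfrak p$ be the Cartan decomposition, identify $\mathfrak p$ with $T_oM$, and give $G$ a bi-invariant distance $d_G$. If $g'=g\,a(t)$, then $g(t)e^{-tb}$ has speed $|a(t)-b|$. Therefore
\begin{equation}
\label{eq-dev}
d_G\big(g(t),g(0)e^{tb}\big)\le\int_0^t|a(u)-b|\,du ,
\end{equation}
however large $a$ and $b$ are.

For each $F\in\cF(V)$ fix $g_0$ with $g_0o=F(0)$. Along a path from $0$ made of segments in the positive coordinate directions, lift $F$ horizontally to a curve $g$ in $G$ starting at $g_0$. The differential of $g$ gives parallel transport along $F$. Hence the vectors $a_i=(dg)^{-1}\partial_iF\in\mathfrak p$ are $C$-Lipschitz along the path. On a segment in direction $e_i$ we have $g'=g\,a_i$.

Let $\mathfrak a\subset\mathfrak p$ be maximal abelian. Every $a\in\mathfrak p$ has the form $\Ad(k)Z(a)$, where $k$ is in the identity component of $G_o$ and $Z(a)$ is in a fixed closed Weyl chamber of $\mathfrak a$. The map $Z$ is Lipschitz. At the origin write $a_i=\Ad(k_i)Z_i(F)$.

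\emph{Step 2: a net.} Let $1/h=\lceil n^{1/(m+4)}\rceil$. Take a spanning tree of the grid of mesh $h$, rooted at $0$, with edges in the positive coordinate directions. Lifting along the tree gives $g_z$ and $a_{z,i}$ at each grid point $z$. Put $b_{z,i}=\Ad(k_i)^{-1}a_{z,i}$, so that $b_{0,i}=Z_i(F)$. If $z'=z+he_i$ is a child of $z$, then by \eqref{eq-dev}
\begin{equation}
\label{eq-child}
d_G\big(g_{z'},\,g_zk_ie^{hb_{z,i}}k_i^{-1}\big)\le Ch^2,\qquad|b_{z',j}-b_{z,j}|\le Ch\quad\text{for all }j.
\end{equation}
Moving from $z$ along each axis in turn gives, for $y\in[0,h]^m$,
\begin{equation}
\label{eq-cell}
\rho\Big(F(z+y),\ g_z\prod_{i=1}^m\big(k_ie^{y^ib_{z,i}}k_i^{-1}\big)\,o\Big)\le Ch^2 .
\end{equation}

Round the $k_i$ and $g_z$ to a maximal $h^2$-separated subset of $G$, and round the $b_{z,i}$ to a lattice of mesh $h$ in $\mathfrak p$. Call the result the code of $F$. By \eqref{eq-dev} and bi-invariance, \eqref{eq-child} and \eqref{eq-cell} remain true for the rounded values, with a larger $C$ that does not depend on $V$.

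By \eqref{eq-cell}, two maps with the same code are uniformly within $Ch^2$. Let $\cS\subset\cF(V)$ contain one map for each code that occurs. By \eqref{eq-child}, there are at most $C$ possibilities at a child once the rounded $k_i$ and the values at its parent are known. So at most $\exp(Ch^{-m})$ codes share given rounded values of $Z_1,\dots,Z_m$. In particular,
\begin{equation}
\label{eq-total}
\log|\cS|\le Ch^{-m}+C\log V .
\end{equation}

\emph{Step 3: nearby maps have nearby frequencies.} We show that there is $r_0>0$ with the following property. If $F,\tF\in\cF(V)$ and $\|\tF-F\|\le r_0$, then each $Z_i(\tF)$ lies in one of at most $C$ balls of radius $C$ that depend only on $F$.

Take an equivariant embedding $J_0$ of $M$ in an orthogonal representation of $G$. In the complexification write $J_0(o)=\sum_{\lambda\in\Sigma}u_\lambda$. Here $\Sigma\subset\mathfrak a^*$ is finite, the $u_\lambda$ are nonzero and orthogonal, and $e^{Z}u_\lambda=e^{\mathrm i\lambda(Z)}u_\lambda$ for $Z\in\mathfrak a$. Since $J_0$ is an immersion, $\Sigma$ spans $\mathfrak a^*$.

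Let $1/h_0$ be an integer. By Fubini's theorem, there is a segment of length $h_0$ in direction $e_i$ on which the mean of $|\tF-F|^2$ is at most $r_0^2$. By Step 1, on this segment $\tF$ and $F$ are within $Ch_0^2$ of geodesics $\tilde ge^{t\widetilde Z}o$ and $ge^{tZ}o$. Here $\widetilde Z,Z\in\mathfrak a$ are within $C$ of $Z_i(\tF)$ and $Z_i(F)$, respectively.

Fix $\lambda\in\Sigma$. Apply $J_0$ to each geodesic, take the inner product with $e^{\mathrm it\lambda(\widetilde Z)}\tilde gu_\lambda$, and average over $t\in[0,h_0]$. The first geodesic gives $|u_\lambda|^2$. Comparison with the second gives
\[
|u_\lambda|^2\le C(r_0+h_0^2)+\sum_{\lambda'\in\Sigma}\frac{C}{h_0|\lambda(\widetilde Z)-\lambda'(Z)|}.
\]
Fix $h_0$ and $r_0$ so small that the first term on the right is at most $\frac12\min_\lambda|u_\lambda|^2$. Then each $\lambda(Z_i(\tF))$ is within $C$ of some $\lambda'(Z_i(F))$. Since $\Sigma$ is finite and spans $\mathfrak a^*$, the property follows.

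\emph{Step 4: the risk.} By Steps 2 and 3, at most $\exp(Ch^{-m})$ members of $\cS$ lie within $r_0$ of $F$. Let $\epsilon$ be a large multiple of $h^2$. Since $h^{-m}\asymp nh^4$, the counting condition of Lemma \ref{le-ls} holds for $\epsilon\le r\le r_0$. For $r>r_0$ it follows from \eqref{eq-total}, provided $\log V\le cn$ and $n$ is large. So $R_n(V)\le Ch^4$. Bounded $n$ is absorbed in the constant, and the lower bound is in Theorem \ref{th-all}(a).

(b) Put $a(t)=\sum_{i,j}b_{ij}\langle F'(t),\xi_j\rangle\xi_i$, an element of the Lie algebra of the compact isometry group. Condition A says that $F'(t)$ is the value of the Killing field $a(t)$ at $F(t)$. Killing's equation gives $\frac{d}{dt}\langle F',\xi_j\rangle=\langle D_tF',\xi_j\rangle$. Hence $|a|\le CV$ and $|a'|\le C$. The curve $y\mapsto e^{-ya(z)}F(z+y)$ therefore has speed at most $Cy$, so
\[
\rho\big(F(z+y),e^{ya(z)}F(z)\big)\le Ch^2\qquad(0\le y\le h).
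\]
At each grid point, round $F(z)$ to accuracy $h^2$ and $a(z)$ to accuracy $h$. As in Step 2, the code determines $F$ to within $Ch^2$. There are $(CV/h)^C$ possibilities at $0$ and at most $C$ at each later point. Now apply \eqref{eq-glob} with $h\asymp n^{-1/5}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-worst}]
The upper bound is \eqref{eq-univ}. For the lower bound we may assume that $V$ is large, by Theorem \ref{th-all}(a).

We first describe how to join geodesics. Suppose that the velocities of unit speed geodesics $\gamma_0,\gamma_1$ are within a small distance $\eta$ at time $t_0$. Let $\chi$ be a translate of a fixed smooth cutoff, rising from $0$ to $1$ inside $(t_0-1,t_0+1)$. On this interval the curve
\begin{equation}
\label{eq-glue}
\mathcal P\big((1-\chi)\gamma_0+\chi\gamma_1\big)
\end{equation}
is within $C\eta$ of $\gamma_0$ in $C^2$. So its speed is at most $1+C\eta$ and its acceleration is at most $C\eta$. Its values depend in a Lipschitz way on those of $\gamma_0$ and $\gamma_1$.

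For $S$ large, define a \emph{lap} to consist of four pieces: $\sigma|_{[-S,S]}$, an arc of $\zeta_1$, $\bar\sigma|_{[-S,S]}$, and an arc of $\zeta_0$. The arcs have lengths between $2$ and $C$, chosen so that the phases match. At every junction, including the one between consecutive laps, the velocities then differ by at most $Ce^{-\beta S}$. By \eqref{eq-slide}, this remains true if $\sigma$ is replaced by $\sigma_s$, with no change in the timing.

Run laps one after another for all time, and smooth the junctions by \eqref{eq-glue}. Take $S=C_1\log V$, and let $K\asymp V/\log V$ be the number of laps inside $[1,V/2-1]$. For $\omega\in\{0,1\}^K$, let $\gamma_\omega$ be the curve that uses $\sigma_{s\omega_k}$ in the $k$th of these laps. Put $F_\omega(x)=\gamma_\omega(Vx^1/2)$. If $C_1$ is large, then $|dF_\omega|\le V$ and $|\nabla dF_\omega|\le CV^2e^{-\beta S}\le L$. So $F_\omega\in\cF(V)$.

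Different coordinates of $\omega$ affect disjoint time intervals. When one coordinate changes, the squared change in the curve, integrated over time, is at most $Cs^2$ by \eqref{eq-slide}. For small $s$ it is at least $cs^2$, because $\partial_s\sigma_s|_{s=0}\not\equiv0$. Thus
\[
\|F_\omega-F_{\omega'}\|^2\asymp\frac{s^2}{V}\,\#\{k:\omega_k\ne\omega_k'\}.
\]
The Varshamov--Gilbert lemma gives at least $2^{K/8}$ maps whose mutual squared distances are of order $s^2K/V$. Take $s^2=c_1V/n$ with $c_1$ small, which is permitted because $V\le n$. Lemma \ref{le-fano} gives $R_n(V)\ge cK/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-neg}]
Put $\lambda=n/V$.

\emph{Upper bound.} We may assume that $\lambda$ exceeds a large constant. On the universal cover, the distance is jointly convex and is smooth off the diagonal. Let $\gamma$ be a curve there with acceleration at most $L$, and let $\gamma_0$ be a geodesic. Then $f=\rho(\gamma,\gamma_0)$ satisfies $f''\ge-L$ wherever $f>0$. By the maximum principle, on any interval $[u,v]$,
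\begin{equation}
\label{eq-chord}
f\le\max\{f(u),f(v)\}+L(v-u)^2/8 .
\end{equation}

Let $\epsilon_0=n^{-2/5}$, and let $\cS$ be a maximal uniformly $\epsilon_0$-separated subset of $\cF(V)$. Fix $\delta\le1$ below the injectivity radius, and consider one class from Lemma \ref{le-class}. Its members have lifts that stay within $\delta$ of one fixed lifted curve.

Let $j_*\ge0$ be minimal with $L4^{-j_*}\le\epsilon_0$. Round the values of each lift at the dyadic points of levels $0,\dots,j_*$ to a maximal $\epsilon_0/4$-separated subset of the cover. By \eqref{eq-chord}, two curves with the same rounded values are within $3\epsilon_0/4$ of each other. There are at most $C\epsilon_0^{-2d}$ possibilities for the two endpoints. Again by \eqref{eq-chord}, the rounded value at a new point of level $j$ is within $C\epsilon_04^{j_*-j}$ of the midpoint of its two rounded neighbors. This leaves at most $(C4^{j_*-j})^d$ choices. Hence the logarithm of the number of members of $\cS$ in the class is at most
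\[
C\log(e/\epsilon_0)+C\sum_{j\le j_*}2^j(1+j_*-j)\le Cn^{1/5}.
\]
Together with Lemma \ref{le-class}, this gives
\[
\log\#\{\tF\in\cS:\|\tF-F\|\le r\}\le Cn^{1/5}+CVr^2\log(e+1/r).
\]
The right side is at most $c_0nr^2$ when $r\ge Cn^{-2/5}+e^{-c\lambda}$. Lemma \ref{le-ls} gives the upper bound.

\emph{Lower bound.} The term $n^{-4/5}$ comes from Theorem \ref{th-all}(a). For the other term we use a homoclinic pair, following Lalley (1999). For a flow, the timing errors caused by joining many such pairs accumulate, and this has to be controlled.

The geodesic flow on the unit tangent bundle is Anosov, so it has the Lipschitz shadowing property (Pilyugin, 1997). This means the following. Let $\delta$ be small, and suppose that $\dist(y(t+u),\varphi_uy(t))\le\delta$ for all $t\in\R$ and $|u|\le1$. Then there are a unit vector $v$ and a time change $\tau$ such that $\tau(0)=0$, $\tau(t)-t$ is $C\delta$-Lipschitz, and $\dist(\varphi_tv,y(\tau(t)))\le C\delta$ for all $t$.

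Let $\zeta$ be a closed geodesic of period $\ell$. In the universal cover, join the backward endpoint of one lift of $\zeta$ to the forward endpoint of another. This gives a nonperiodic geodesic $\sigma$ connecting $\zeta$ to itself, and we may take $b_0=0$. The geodesics $\sigma^0=\sigma$ and $\sigma^1=\sigma(\cdot+\ell)$ have the same asymptotic phases, and
\[
0<\int_\R|\sigma^0-\sigma^1|^2\,dt<\infty .
\]
Choose a large $S$ with $2S+b_1\in\ell\mathbb Z$, and put $K=\lfloor V/(4S)\rfloor$. For $\omega\in\{0,1\}^K$, let $y_\omega$ follow $\sigma^{\omega_k}|_{[-S,S)}$ during $[2S(k-1),2Sk)$, with $\omega_k=0$ for all other integers $k$. The velocity of $y_\omega$ satisfies the shadowing hypothesis with $\delta=Ce^{-\beta S}$. Let $\gamma_\omega$ and $\tau_\omega$ be the shadowing geodesic and its time change. Then $F_\omega(x)=\gamma_\omega(Vx)$ belongs to $\cF(V)$.

The $C\delta$-Lipschitz functions on $[0,V]$ that vanish at $0$ can be covered by $\exp(C+C\sqrt\delta\,V)$ sets of uniform diameter $\sqrt\delta$. So there are a set $\Omega\subset\{0,1\}^K$ and one of the time changes, $\tau$, such that
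\[
\log(2^K/|\Omega|)\le C+C\sqrt\delta\,V,\qquad\sup_{[0,V]}|\tau_\omega-\tau|\le\sqrt\delta\quad(\omega\in\Omega).
\]
For every $\omega\in\{0,1\}^K$ define the auxiliary map $\tF_\omega(x)=y_\omega(\tau(Vx))$. For $\omega\in\Omega$ it is uniformly within $C\sqrt\delta$ of $F_\omega$. There are fixed disjoint intervals $I_k\subset[0,1]$ such that $\omega_k$ affects $\tF_\omega$ only on $I_k$. The squared difference of the two versions on $I_k$ has integral of order $1/V$.

Let $\mathbb P$ be the joint law of $\omega$ and the data when $\omega$ is uniform on $\Omega$ and the regression function is $F_\omega$. Let $\mathbb Q$ be the joint law when $\omega$ is uniform on $\{0,1\}^K$ and the regression function is $\tF_\omega$. Then
\begin{equation}
\label{eq-klpq}
\KL(\mathbb P\,\|\,\mathbb Q)\le\log(2^K/|\Omega|)+Cn\delta\le C+C(1+\lambda)\sqrt\delta\,V .
\end{equation}

Given an estimator $\widehat F$, let $\hat\omega_k$ select the version nearer to it in $L^2(I_k)$. Let $W$ be the number of $k$ with $\hat\omega_k\ne\omega_k$. Then $\|\widehat F-\tF_\omega\|^2\ge cW/V$.

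Conditionally on the design, let $\Delta_k$ be the Kullback--Leibler divergence between the two laws of the responses in $I_k$. We have $E\Delta_k\le C\lambda$. By Markov's inequality there is an event $\mathcal D$, depending only on the design and of probability at least $3/4$, on which at least half of the $\Delta_k$ are at most $C_1\lambda$. For these $k$, the Bayes error for $\omega_k$ is at least $p=\frac14e^{-C_1\lambda}$ (Tsybakov, 2009, Lemma 2.6). The constant $C_1$ does not depend on $S$.

Under $\mathbb Q$ the $\omega_k$ are independent given the data. Their posterior laws depend only on their own intervals, and these are independent given the design. Therefore, on $\mathcal D$,
\[
E_{\mathbb Q}(e^{-W}\mid X_1,\dots,X_n)\le\big(1-(1-e^{-1})p\big)^{K/2}\le e^{-3pK/10}.
\]
So the event $\mathcal A=\mathcal D\cap\{W\le pK/10\}$ has $\mathbb Q(\mathcal A)\le e^{-pK/5}$. The data processing inequality gives
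\[
\mathbb P(\mathcal A)\le\frac{\KL(\mathbb P\,\|\,\mathbb Q)+\log2}{pK/5}.
\]

Choose $S\asymp1+\lambda$ so large that $(1+\lambda)\sqrt\delta$ is a sufficiently small multiple of $p/S$. Suppose first that $pV/S$ exceeds a large constant. Then \eqref{eq-klpq} gives $\mathbb P(\mathcal A)\le1/2$, so $\mathbb P(W>pK/10)\ge1/4$. On this event
\[
\|\widehat F-F_\omega\|\ge c\sqrt{p/S}-C\sqrt\delta\ge c'\sqrt{p/S}.
\]
Hence $R_n(V)\ge cp/S$. If instead $pV/S\le C$, then $p/S^2\le C/n$, and Theorem \ref{th-all}(a) gives $R_n(V)\ge cp/S^2$. In both cases $R_n(V)\ge ce^{-C\lambda}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-ent}]
Let $N(V,\delta)$ be the largest size of a subset of $\cF(V)$ whose mutual uniform distances exceed $\delta$. We first prove two counting estimates.

The geodesic flow on $\mathbb B$ has entropy $\htop$. This follows from the variational principle, because each ergodic measure is carried by one speed $s\le1$, where the flow has entropy $s\htop$. Given $\delta,u>0$, choose $T$ such that $\mathbb B$ has a $(T,\delta/4)$-spanning set of size at most $e^{(\htop+u)T}$. The curve $t\mapsto F(t/V)$ has acceleration at most $L/V^2$. By \eqref{eq-gron}, for large $V$ each piece of duration at most $T$ is within $\delta/2$ of a geodesic from the spanning set. So $N(V,\delta)\le e^{(\htop+u)(V+T)}$, and
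\begin{equation}
\label{eq-entup}
\limsup_{V\to\infty}V^{-1}\log N(V,\delta)\le\htop\qquad\text{for every }\delta>0.
\end{equation}

Conversely, fix $u>0$. For small $\delta'$ and all large $V$, the unit tangent bundle has a $(V-1,\delta')$-separated set of size at least $e^{(\htop-u)V}$. By compactness there is $\delta>0$ such that unit vectors at distance at least $\delta'$ generate geodesics that are more than $\delta$ apart at some time in $[0,1]$. Hence $N(V,\delta)\ge e^{(\htop-u)V}$. Each class in Lemma \ref{le-class} contains at most one map of such a separated family. Choose $r=r(u)>0$ with $C_\delta r^2\log(e+1/r)\le u$. Greedy selection shows that, for large $V$,
\begin{equation}
\label{eq-entlow}
\cF(V)\text{ contains at least }e^{(\htop-2u)V}\text{ maps that are $r$-separated in }\|\cdot\|.
\end{equation}

(a) If $\htop=0$, then \eqref{eq-glob} and \eqref{eq-entup} give $R_n(V)\le C\delta^2+o(V)/n$ for every $\delta>0$. Thus $n(V,\epsilon)=o(V)$. If $\htop>0$, apply \eqref{eq-entlow} with $u=\htop/4$. Lemma \ref{le-fano} then gives $R_n(V)\ge c$ for $n\le cV$. The bound $n(V,\epsilon)\le C_\epsilon V$ follows from \eqref{eq-univ}.

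(b) We argue as in Yang and Barron (1999). Taking for $\mathbb Q$ the uniform mixture over a maximal $\delta$-separated set gives $\mathcal C_n(V)\le\log N(V,\delta)+Cn\delta^2$. Put $n=\lceil\lambda V\rceil$, let $V\to\infty$, and then let $\delta\to0$. By \eqref{eq-entup}, the upper limit is at most $\htop$ for every $\lambda$.

For the lower limit we may assume $0<2u<\htop$. Take $K=\lceil e^{(\htop-2u)V}\rceil$ maps from \eqref{eq-entlow}, with the uniform prior. By \eqref{eq-noise}, the Hellinger affinity of any two of the sample laws is at most $e^{-cnr^2}$. So maximum likelihood errs with probability at most $Ke^{-cnr^2}$, which tends to zero if $\lambda$ is large. By Fano's inequality, the mutual information is at least $(1-o(1))\log K$. Since $\mathcal C_n(V)$ is at least the mutual information, letting $u\to0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-lin}]
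Use von Mises--Fisher noise, concentrated enough for \eqref{eq-margin}. Let $K=\max(1,\lfloor V/2\pi\rfloor)$. Draw an integer $k$, $|k|<K$, with probability $(1-|k|/K)/K$, and take
\[
F(x)=(\cos2\pi kx^1,\ \sin2\pi kx^1,\ 0,\dots,0)\in\cF(V).
\]
Condition on the design, fix $x$, and put $U=\sum_iw_iY_i$. The third coordinates of the $Y_i$ are i.i.d., bounded, symmetric and have a density. Comparing second and fourth moments gives $E|U_3|\ge c|w|$. Averaging over $k$ and the noise gives
\[
E|U|^2\le|w|^2+\sum_{i,j}w_iw_j\left(\frac{\sin\pi K(X_i^1-X_j^1)}{K\sin\pi(X_i^1-X_j^1)}\right)^2\le CN_*|w|^2 .
\]
Here $N_*$ is the largest number of the $X_i^1$ in one of $K$ equal subintervals of $[0,1]$. The last step is Schur's test, since each row sum of the matrix is at most $CN_*$.

Since $\rho(\widehat F(x),F(x))\ge|U_3|/|U|$, the Cauchy--Schwarz inequality gives
\[
E\rho^2\big(\widehat F(x),F(x)\big)\ge\frac{(E|U_3|)^2}{E|U|^2}\ge\frac c{N_*}.
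\]
Finally, $EN_*\le\log Ee^{N_*}\le\log K+Cn/K\le Cn/V$. Jensen's inequality and integration over $x$ complete the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{arnold} Arnold, V. I. (1989). \emph{Mathematical Methods of Classical Mechanics}, 2nd ed. Springer.

\bibitem{barge} Barge, M. and Swanson, R. (1990). Pseudo-orbits and topological entropy. \emph{Proc. Amer. Math. Soc.} 109, 559--566.

\bibitem{bp} Bhattacharya, R. and Patrangenaru, V. (2003). Large sample theory of intrinsic and extrinsic sample means on manifolds. I. \emph{Ann. Statist.} 31, 1--29.

\bibitem{birge} Birg\'e, L. (1983). Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete} 65, 181--237.

\bibitem{chang} Chang, X. and Hu, Q. (2026). Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

\bibitem{contreras} Contreras, G. (2010). Geodesic flows with positive topological entropy, twist maps and hyperbolicity. \emph{Ann. of Math.} 172, 761--808.

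\bibitem{davis} Davis, B. C., Fletcher, P. T., Bullitt, E. and Joshi, S. (2007). Population shape regression from random design data. \emph{Proc. IEEE International Conference on Computer Vision}.

\bibitem{dinaburg} Dinaburg, E. I. (1971). On the relations among various entropy characteristics of dynamical systems. \emph{Math. USSR Izv.} 5, 337--378.

\bibitem{federer} Federer, H. (1959). Curvature measures. \emph{Trans. Amer. Math. Soc.} 93, 418--491.

\bibitem{fletcher} Fletcher, P. T. (2013). Geodesic regression and the theory of least squares on Riemannian manifolds. \emph{Int. J. Comput. Vis.} 105, 171--185.

\bibitem{helgason} Helgason, S. (1978). \emph{Differential Geometry, Lie Groups, and Symmetric Spaces}. Academic Press.

\bibitem{im} Im, C. J. and Kurisu, D. (2026). Robust local Fr\'echet regression: nonasymptotic theory and minimax optimality. arXiv:2610.23757.

\bibitem{jupp} Jupp, P. E. and Kent, J. T. (1987). Fitting smooth paths to spherical data. \emph{Appl. Statist.} 36, 34--46.

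\bibitem{katok} Katok, A. (1980). Lyapunov exponents, entropy and periodic orbits for diffeomorphisms. \emph{Publ. Math. IH\'ES} 51, 137--173.

\bibitem{kling} Klingenberg, W. (1995). \emph{Riemannian Geometry}, 2nd ed. de Gruyter.

\bibitem{kt} Kolmogorov, A. N. and Tikhomirov, V. M. (1961). $\epsilon$-entropy and $\epsilon$-capacity of sets in functional spaces. \emph{Amer. Math. Soc. Transl. Ser. 2} 17, 277--364.

\bibitem{lalley} Lalley, S. P. (1999). Beneath the noise, chaos. \emph{Ann. Statist.} 27, 461--479.

\bibitem{lecam} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1, 38--53.

\bibitem{lin} Lin, L., St.~Thomas, B., Zhu, H. and Dunson, D. B. (2017). Extrinsic local regression on manifold-valued data. \emph{J. Amer. Statist. Assoc.} 112, 1261--1273. arXiv:1508.02201.

\bibitem{mcgoff} McGoff, K. and Nobel, A. B. (2020). Empirical risk minimization and complexity of dynamical models. \emph{Ann. Statist.} 48, 2031--2054.

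\bibitem{mis} Misiurewicz, M. (1986). Remark on the definition of topological entropy. In \emph{Dynamical Systems and Partial Differential Equations (Caracas, 1984)}.

\bibitem{noakes} Noakes, L., Heinzinger, G. and Paden, B. (1989). Cubic splines on curved spaces. \emph{IMA J. Math. Control Inform.} 6, 465--473.

\bibitem{paternain} Paternain, G. P. (1999). \emph{Geodesic Flows}. Birkh\"auser.

\bibitem{petersen} Petersen, A. and M\"uller, H.-G. (2019). Fr\'echet regression for random objects with Euclidean predictors. \emph{Ann. Statist.} 47, 691--719.

\bibitem{pil} Pilyugin, S. Yu. (1997). Shadowing in structurally stable flows. \emph{J. Differential Equations} 140, 238--265.

\bibitem{schotz} Sch\"otz, C. (2022). Nonparametric regression in nonstandard spaces. \emph{Electron. J. Stat.} 16, 4679--4741.

\bibitem{stone} Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Ann. Statist.} 10, 1040--1053.

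\bibitem{tsy} Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem{yang} Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27, 1564--1599.

\bibitem{yuan} Yuan, Y., Zhu, H., Lin, W. and Marron, J. S. (2012). Local polynomial regression for symmetric positive definite matrices. \emph{J. R. Stat. Soc. Ser. B} 74, 697--719.

\end{thebibliography}

\end{document}
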